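# A Change-of-Variables Proof of the Entropy-Rate Bound for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the entropy-rate bound of Kodama and Hinczewski on the negative log-likelihood (NLL) of a diffusion model. One change of variables and one Gaussian integral give an inequality over any time interval, and summing over short intervals gives the bound. The proof allows general drift, never introduces the true score, and never differentiates a density. The original statement also needs a correction, because it uses "NLL" for two different quantities. We prove the bound for the one its derivation treats, an average over the forward diffusion. For the exact likelihood of the learned model, we show that the bound is false.

## 1 Introduction

Diffusion models have been tied to non-equilibrium thermodynamics since their introduction [1], and their continuous-time form [2] makes entropy rates natural objects of study. Kodama and Hinczewski [3] obtained the bound

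$$
\mathrm{NLL}\;\ge\;\frac{S_0+S_1}{2}-\frac12\int_0^1\dot S_\theta(t)\,dt ,
$$

in which $S_0,S_1$ are the initial and terminal entropies and $\dot S_\theta$ is an entropy rate computed from the learned score.

Their derivation rests on the entropy balance of the Fokker–Planck equation (de Bruijn's identity), which they obtain from Seifert's formulas [4]. Stein's identity and polarization then compare the learned score with the true one. The algebra is brief once the entropy balance is granted. Justifying it requires differentiating the entropy in time, differentiating the marginals in space, and controlling boundary terms.

Other routes go through path space. After rearrangement, the bound says that the average negative evidence lower bound (ELBO) is at least $S_0$. It therefore also follows from the ELBO of Huang et al. [5], proved with the Feynman–Kac and Girsanov theorems, or from that of Song et al. [6], proved with time reversal and Girsanov's theorem. Ding et al. [7] recently derived a closely related fluctuation theorem by path integrals.

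Our proof of the inequality uses none of these tools, but it borrows three ideas:

- Treating a diffusion with frozen noise as a deterministic flow appears in the remark on marginalization in [5], the closest earlier work.
- Taking the logarithm of a ratio of mean at most one is the standard step from fluctuation theorems to the second law [8, 9].
- The consistency theorem of [5] passes from discrete to continuous time by Taylor expansion, for an Euler scheme with four bounded derivatives.

We combine these ideas on the exact process. No approximating chain or reverse process is constructed, and one derivative suffices.

The inequality cannot be proved when NLL means the exact cross-entropy of the learned model, as it does in the main text of [3]. Section 4 gives a counterexample. Lu et al. [10] had already shown that this cross-entropy contains a term not controlled by ordinary score matching.

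## 2 Background

### 2.1 Score-Based Diffusion Models

We work in the setting of [3, Appendix B]. The forward process in $\mathbb R^d$ is

$$
d\mathbf x_t=\mathbf f(\mathbf x_t,t)\,dt+g(t)\,d\mathbf w_t,\qquad 0\le t\le1, \tag{1}
$$

where $\mathbf x_0$ has density $p_0=p_{\rm data}$ and is independent of $\mathbf w$. Write $p_t$ for the density of $\mathbf x_t$ and $S_t=-\mathbb E\log p_t(\mathbf x_t)$. As in that appendix, the prior is $p_1$. Fields written without arguments are evaluated at $(\mathbf x_t,t)$.

A learned score $\mathbf s_\theta$ defines the probability flow velocity $\tilde{\mathbf f}_\theta=\mathbf f-\frac12g^2\mathbf s_\theta$. The derivation in [3] starts from its Eq. (3), which expresses the NLL as

$$
\mathrm{NLL}_{\rm fwd}:=S_1-\int_0^1\mathbb E\Big[\nabla\!\cdot\mathbf f-\frac{g^2}{2}\nabla\!\cdot\mathbf s_\theta\Big]dt. \tag{2}
$$

The exact NLL of the flow model $p_\theta$ is instead [2, 11]

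$$
\mathrm{NLL}_{\rm exact}:=-\mathbb E\log p_\theta(\mathbf x_0)=-\mathbb E\log p_1(\mathbf y_1)-\int_0^1\mathbb E\big[\nabla\!\cdot\tilde{\mathbf f}_\theta(\mathbf y_t,t)\big]dt, \tag{3}
$$

where $\dot{\mathbf y}_t=\tilde{\mathbf f}_\theta(\mathbf y_t,t)$ and $\mathbf y_0=\mathbf x_0$. Reference [3] identifies these two quantities. That is valid when $\mathbf y_t$ has law $p_t$, which generally fails for an imperfect score. All later steps of its derivation concern $\mathrm{NLL}_{\rm fwd}$.

### 2.2 Entropy Rates and Assumptions

The plug-in system entropy rate of [3, Appendix B.2] is

$$
\dot S_\theta(t):=\mathbb E\Big[\nabla\!\cdot\mathbf f+\frac{g^2}{2}\|\mathbf s_\theta\|^2\Big]. \tag{4}
$$

We use this only as a definition. Regularity is left implicit in [3], and we make the following assumptions.

**(A1)** The function $g$ is continuous on $[0,1]$. The drift $\mathbf f$ and its spatial Jacobian are continuous on $\mathbb R^d\times[0,1]$, and (1) does not explode. The field $\mathbf s_\theta$ and its spatial Jacobian are continuous on $\mathbb R^d\times(0,1]$.

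**(A2)** The entropies $S_0,S_1$ are finite, and

$$
\mathbb E\int_0^1\Big(\|\mathbf f\|^2+|\nabla\!\cdot\mathbf f|+g^2\|\mathbf s_\theta\|^2+g^2|\nabla\!\cdot\mathbf s_\theta|\Big)dt<\infty .
$$

These assumptions allow nonlinear drift, discontinuous data densities such as the uniform density, and scores that blow up as $t\to0$.

## 3 Main Results

### 3.1 The Entropy-Rate Bound

**Theorem 1.** *Under (A1) and (A2),*

$$
\boxed{\ \mathrm{NLL}_{\rm fwd}\;\ge\;\frac{S_0+S_1}{2}-\frac12\int_0^1\dot S_\theta(t)\,dt.\ } \tag{5}
$$

This is Eq. (4) of [3], and it becomes Eq. (1) there on setting $t=1-\tau$. Inserting the definitions (2) and (4) and multiplying by two shows that (5) is equivalent to

$$
S_0-S_1+\int_0^1\mathbb E[\nabla\!\cdot\mathbf f]\,dt\;\le\;\int_0^1g^2\,\mathbb E\Big[\nabla\!\cdot\mathbf s_\theta+\frac12\|\mathbf s_\theta\|^2\Big]dt. \tag{6}
$$

The expectation on the right is Hyvärinen's implicit score matching loss [12]. Appendix A proves (6) directly.

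Appendix B, which is not needed for Theorem 1, confirms the remark in [3] that both sides of (5) equal $S_0$ at the true score.

### 3.2 A Finite-Time Inequality and Maxwell's Demon

For $0\le a<b\le1$, define the injected noise, its variance, and the volume factor of the drift:

$$
\boldsymbol\xi=\int_a^bg\,d\mathbf w_t,\qquad v=\int_a^bg^2\,dt,\qquad J=\exp\int_a^b\nabla\!\cdot\mathbf f\,dt .
$$

**Lemma 2.** *For every Borel map $\mathbf u:\mathbb R^d\to\mathbb R^d$, the random variable*

$$
R=\frac{p_b(\mathbf x_b)\,J}{p_a(\mathbf x_a)}\,\exp\Big(-\boldsymbol\xi\cdot\mathbf u(\mathbf x_b)-\frac v2\|\mathbf u(\mathbf x_b)\|^2\Big) \tag{7}
$$

*satisfies $\mathbb ER\le1$.*

The exponential in (7) is the likelihood ratio of $\mathcal N(-v\mathbf u(\mathbf x_b),v\mathbf I)$ to $\mathcal N(\mathbf 0,v\mathbf I)$, evaluated at $\boldsymbol\xi$. In the language of [3], it rewards a demon who sees only $\mathbf x_b$ and guesses the noise that produced it. The lemma limits the demon's mean log-reward to $S_b-S_a-\mathbb E\log J$, the entropy increase not explained by the drift. Theorem 1 adds up these limits for a demon who guesses with $\mathbf s_\theta$.

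## 4 Exact Results for Gaussian Data

Consider standard Gaussian data under the variance preserving process, $\mathbf f=-\frac12\beta(t)\mathbf x$ and $g^2=\beta(t)$, with $B=\int_0^1\beta\,dt>0$. This is one of the test cases of [3]. Take $\mathbf s_\theta(\mathbf x,t)=-(1-\varepsilon)\mathbf x$, a rescaling of the true score.

**Proposition 3.** *If $0<\varepsilon\le 2/(1+B)$, then*

$$
\mathrm{NLL}_{\rm exact}\;<\;\frac{S_0+S_1}{2}-\frac12\int_0^1\dot S_\theta(t)\,dt .
$$

The proof is in Appendix C. The bound exceeds $S_0$ at first order in $\varepsilon$, whereas $\mathrm{NLL}_{\rm exact}$ exceeds it only at second order. The choice $\varepsilon=1/4$ works for all the noise budgets used in [3], namely $B=\log(1+\sigma^2)$ with $10\le\sigma\le30$.

The table evaluates the formulas of Appendix C at $\sigma=10$. Each entry is the excess over $S_0$ in nats per dimension.

| $\varepsilon$ | $\mathrm{NLL}_{\rm fwd}$ | Right side of (5) | $\mathrm{NLL}_{\rm exact}$ |
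|---:|---:|---:|---:|
| $0.25$ | $0.577$ | $0.505$ | $0.235$ |
| $0.10$ | $0.231$ | $0.219$ | $0.046$ |
| $0$ | $0$ | $0$ | $0$ |
| $-0.10$ | $-0.231$ | $-0.242$ | $0.062$ |

Theorem 1 holds in every row. In the last row $\mathrm{NLL}_{\rm fwd}<S_0$, which is impossible for a cross-entropy.

## 5 Conclusion

**Method.** The entropy-rate bound follows from the change-of-variables formula, the Gaussian moment generating function, and a first-order Taylor expansion. It requires no entropy balance, reverse process, or regularity theory for the marginals.

**Scope.** The bound holds for $\mathrm{NLL}_{\rm fwd}$ and is not a lower limit on the exact NLL of the model. In the form (6), it is an upper bound on the data entropy, valid for every admissible score network.

## Appendix A: Proof of the Bound

We use Liouville's formula [13, Ch. V]. Suppose a time-dependent vector field and its spatial Jacobian are continuous. Then its flow between two fixed times is a $C^1$ diffeomorphism from its open domain onto its image. The Jacobian determinant of the flow is the exponential of the divergence integrated along the trajectory.

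### A.1 Proof of Lemma 2

Condition on the Brownian increments over $[a,b]$, which are independent of $\mathbf x_a$. Subtracting $\int_a^tg\,d\mathbf w$ from $\mathbf x_t$ turns (1) into an ODE. Hence $\mathbf x_a\mapsto\mathbf x_b$ is a diffeomorphism between open sets, with Jacobian determinant $J$. Taking $a=0$ shows that every $\mathbf x_t$ does have a density, and then $0<p_t(\mathbf x_t)<\infty$ almost surely.

Integrate (7) over $\mathbf x_a\sim p_a$. The density cancels the denominator, and the substitution $\mathbf y=\mathbf x_b$ absorbs $J$. Enlarge the domain of $\mathbf y$ to $\mathbb R^d$ and average over the noise. Since $\boldsymbol\xi\sim\mathcal N(\mathbf 0,v\mathbf I)$, Tonelli's theorem gives

$$
\mathbb ER\;\le\;\int p_b(\mathbf y)\;\mathbb E\Big[e^{-\boldsymbol\xi\cdot\mathbf u(\mathbf y)-\frac v2\|\mathbf u(\mathbf y)\|^2}\Big]\,d\mathbf y=\int p_b(\mathbf y)\,d\mathbf y=1.\qquad\square
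$$

### A.2 Proof of Theorem 1

We prove (6), assuming first that $\mathbf s_\theta$ has compact support in $\mathbb R^d\times(0,1]$.

**Summing over intervals.** Let $t_k=k/n$. Apply Lemma 2 on $[t_{k-1},t_k]$ with $\mathbf u_k=\mathbf s_\theta(\cdot,t_k)$, and write $\boldsymbol\xi_k,v_k,R_k$ for the corresponding quantities. In the inequality $\sum_k\log R_k\le\sum_k(R_k-1)$, the intermediate densities cancel on the left. Taking expectations gives

$$
S_0-S_1+\int_0^1\mathbb E[\nabla\!\cdot\mathbf f]\,dt\;\le\;\sum_{k=1}^n\mathbb E\Big[\boldsymbol\xi_k\cdot\mathbf u_k(\mathbf x_{t_k})+\frac{v_k}2\|\mathbf u_k(\mathbf x_{t_k})\|^2\Big]. \tag{8}
$$

**Passing to the limit.** Let $K$ bound the Jacobian $\nabla\mathbf s_\theta$, and let $\omega$ be a bounded nondecreasing modulus of continuity for it. Since $\mathbf x_{t_k}=\mathbf x_{t_{k-1}}+\boldsymbol\xi_k+\int_{t_{k-1}}^{t_k}\mathbf f\,dt$,

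$$
\mathbf u_k(\mathbf x_{t_k})=\mathbf u_k(\mathbf x_{t_{k-1}})+\nabla\mathbf u_k(\mathbf x_{t_{k-1}})\,\boldsymbol\xi_k+\mathbf r_k,
\qquad
\|\mathbf r_k\|\le\|\boldsymbol\xi_k\|\,\omega(\|\boldsymbol\xi_k\|)+K\!\int_{t_{k-1}}^{t_k}\!\|\mathbf f\|\,dt .
$$

The noise $\boldsymbol\xi_k$ is independent of $\mathbf x_{t_{k-1}}$, with mean zero and covariance $v_k\mathbf I$. The right side of (8) therefore equals

$$
\mathbb E\sum_kv_k\Big[\nabla\!\cdot\mathbf u_k(\mathbf x_{t_{k-1}})+\frac12\|\mathbf u_k(\mathbf x_{t_k})\|^2\Big]+\sum_k\mathbb E[\boldsymbol\xi_k\cdot\mathbf r_k].
$$

The first sum is a uniformly bounded Riemann sum along a continuous path, so its mean tends to the right side of (6). For the second, put $v_*=\max_kv_k$, which tends to zero, and let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$. By Cauchy–Schwarz, its absolute value is at most

$$
\mathbb E\big[\|\mathbf z\|^2\omega(\sqrt{v_*}\,\|\mathbf z\|)\big]\int_0^1g^2\,dt+K\sqrt{d\,v_*}\int_0^1\big(\mathbb E\|\mathbf f\|^2\big)^{1/2}dt\;\longrightarrow\;0 .
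$$

This proves (6) for compactly supported fields.

**Removing the support condition.** Choose smooth $[0,1]$-valued functions $\chi$ and $\eta$, where $\chi$ has compact support with $\chi(\mathbf 0)=1$, and $\eta$ equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Apply (6) to $\chi(\mathbf x/m)\,\eta(mt)\,\mathbf s_\theta(\mathbf x,t)$ and let $m\to\infty$. The integrand on the right converges pointwise for $t>0$. It is dominated by

$$
g^2\big(|\nabla\!\cdot\mathbf s_\theta|+\|\nabla\chi\|_\infty\|\mathbf s_\theta\|+\|\mathbf s_\theta\|^2\big),
$$

which is integrable by (A2). Dominated convergence gives (6), and hence (5). $\square$

## Appendix B: Equality at the True Score

**Proposition 4.** *Assume (A1), (A2) and $\mathbb E\|\mathbf x_0\|^2<\infty$. Suppose that for $t>0$ the density $p_t$ is positive and $\mathbf s_\theta(\cdot,t)=\nabla\log p_t$. Then both sides of (5) equal $S_0$.*

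We use the following form of the probability flow construction [14, Proposition 8.1.8]. Let a weakly continuous curve of probability measures $\mu_t$ solve $\partial_t\mu_t+\nabla\cdot(\mathbf b\mu_t)=0$ on a compact time interval. Suppose $\mathbf b$ is locally bounded and locally Lipschitz in space, uniformly in time, and $\iint\|\mathbf b\|\,d\mu_t\,dt<\infty$. Then the flow of $\mathbf b$ exists for almost every point under the initial measure, and it carries that measure to $\mu_t$.

*Proof.* By Itô's formula and $\nabla p_t=p_t\mathbf s_\theta$, the marginals solve this continuity equation weakly on $[\delta,1]$ with $\mathbf b=\tilde{\mathbf f}_\theta$, for every $\delta>0$. The flow started from $\mathbf y_\delta\sim p_\delta$ therefore has marginals $p_t$. By Liouville's formula, almost surely

$$
\log p_\delta(\mathbf y_\delta)=\log p_1(\mathbf y_1)+\int_\delta^1\nabla\!\cdot\tilde{\mathbf f}_\theta(\mathbf y_t,t)\,dt .
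$$

Taking expectations shows that $S_\delta\to\mathrm{NLL}_{\rm fwd}$ as $\delta\to0$. Also $\mathbf x_\delta\to\mathbf x_0$ in $L^2$. Convergence of second moments and weak lower semicontinuity of $\mathrm{KL}(\,\cdot\,\|\,\mathcal N(\mathbf 0,\mathbf I))$ then give $\limsup_{\delta\to0} S_\delta\le S_0$. Thus $\mathrm{NLL}_{\rm fwd}\le S_0$.

For almost every $t$, the field $g^2p_t\mathbf s_\theta$ and its divergence are integrable, so

$$
g^2\,\mathbb E\big[\nabla\!\cdot\mathbf s_\theta+\|\mathbf s_\theta\|^2\big]=\int\nabla\!\cdot(g^2p_t\mathbf s_\theta)\,d\mathbf x=0 .
$$

By (2) and (4), the right side of (5) is then $\frac12(S_0+\mathrm{NLL}_{\rm fwd})$. Theorem 1 gives $\mathrm{NLL}_{\rm fwd}\ge S_0$, so both sides equal $S_0$. $\square$

## Appendix C: Proof of Proposition 3

The forward process is stationary, so $p_t=\mathcal N(\mathbf 0,\mathbf I)$ and $S_1=S_0$. Definition (4) gives $\dot S_\theta(t)=-\frac d2\,\varepsilon(2-\varepsilon)\beta(t)$, and therefore

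$$
\frac{S_0+S_1}{2}-\frac12\int_0^1\dot S_\theta\,dt=S_0+\frac d4\,\varepsilon(2-\varepsilon)B .
$$

The model velocity is $\tilde{\mathbf f}_\theta=-\frac12\varepsilon\beta(t)\mathbf x$, so $\mathrm{NLL}_{\rm fwd}=S_0+\frac d2\varepsilon B$. Its flow is $\mathbf y_1=e^{-\varepsilon B/2}\mathbf y_0$, so $p_\theta=\mathcal N(\mathbf 0,e^{\varepsilon B}\mathbf I)$. It follows that

$$
\mathrm{NLL}_{\rm exact}-S_0=\frac d2\big(e^{-\varepsilon B}-1+\varepsilon B\big)\;<\;\frac d4\,\varepsilon^2B^2\;\le\;\frac d4\,\varepsilon(2-\varepsilon)B .
$$

The strict inequality uses $e^{-z}<1-z+z^2/2$ for $z>0$. The last inequality is the hypothesis $\varepsilon(1+B)\le2$. $\square$
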